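# Undecidability of Infinite-Horizon Constrained Linear-Quadratic Control, with Applications to Trading and Linear Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a finite horizon, linear-quadratic Markov decision processes with linear inequality constraints can be solved exactly by partitioning the state space. We show that no algorithm does the same over an infinite horizon, even for deterministic, strictly convex problems. We construct a controllable linear system and a polytope of admissible states, with the origin in its interior, for which it is undecidable whether a given rational state has finite optimal cost. For a second polytope, it is undecidable whether the state can be kept admissible forever. Two applications follow. For a buy-only trader facing a particular price impact kernel, which has both signs but can be arbitrarily small, it is undecidable whether the first optimal order is zero. Termination of a single-path linear-constraint loop from a given initial state is also undecidable, over the integers, the rationals and the reals. All our systems have fixed but large dimension, and the questions are exact: the hard states of the polytope results lie on the boundary, and the trading policy can be approximated efficiently.

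*Key words:* linear-quadratic control, Markov decision processes, controlled invariance, transient price impact, undecidability

## 1. Introduction

The linear-quadratic regulator has an exact solution over both finite and infinite horizons. With inequality constraints, the finite-horizon solution survives in piecewise form. Chen, Kou, and Wang (2018) compute it by a partitioning algorithm, allowing the coefficients to follow a Markov chain, and emphasize that the result is free of discretization error. Their partition is refined at each backward step. It is natural to ask whether the limit of this process, the stationary solution, can also be computed exactly.

There are reasons to expect so. The dynamics are linear, the constraints are convex, and every truncation is a convex quadratic program. The standard undecidability results in control rely on switching, saturation or a nonconvex control set, none of which is present here.

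We show that the answer is nevertheless negative. Convex constraints allow a controller to mix the branches of a computation, which seems to rule out simulating a machine. We construct linear constraints under which any such mixture, however slight, makes the problem infeasible at some later date. We then show that a strictly convex cost can simulate a machine even when the only constraint is that a scalar action be nonnegative.

### 1.1. Background on Constrained Control over an Infinite Horizon

When the origin is interior to the constraints, an optimal trajectory of finite cost eventually follows the unconstrained regulator. One can then lengthen the horizon until this happens (Chmielewski and Manousiouthakis 1996, Scokaert and Rawlings 1998, Bemporad et al. 2002). The procedure presupposes that the cost is finite.

The states that can be kept admissible forever form the maximal controlled invariant set. It is the limit of a backward recursion that need not terminate (Bertsekas 1972, Gutman and Cwikel 1987, Blanchini 1999). Exact procedures are known for special classes (Vidal et al. 2000).

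A sign constraint puts the origin on the boundary, so the constraint may bind forever. Rao and Rawlings (1999) and Pannocchia et al. (2003) treat this case by approximation, and Wu et al. (2017) solve it for a scalar state. Both applications in Chen et al. (2018) have sign constraints.

### 1.2. Main Contribution and Literature Review

We make three contributions.

1. For a fixed deterministic linear system, we prove that membership in the maximal controlled invariant subset of a polytope is undecidable. So is finiteness of the constrained regulator's cost (Theorem 1). Finiteness of the cost is also undecidable in the infinite-horizon version of the model of Chen et al. (2018) (Corollary 1).
2. We prove that the exact optimal action is undecidable for a fixed stable system with a positive definite cost and one nonnegative input (Theorem 2).
3. We prove that termination of a rational linear-constraint loop from a given state is undecidable (Corollary 2). Ben-Amram et al. (2012) left this question open for integer loops.

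Blondel and Tsitsiklis (2000) survey undecidability in control. Two later works are closest to ours. Fijalkow et al. (2019) prove that reachability in a linear system is undecidable when the control set is a finite union of affine subspaces. For convex control sets they give hardness results and decidable cases. Löfberg (2026) proves that global stability under finite-horizon model predictive control is undecidable, by realizing the saturated systems of Blondel et al. (2001) as receding-horizon feedback loops. In our results the undecidable question concerns the convex optimization problem itself. To our knowledge, none of the three statements above was known.

Several ingredients are borrowed:

- Storing a tape in the digits of a number is standard (Koiran et al. 1994, Siegelmann and Sontag 1995).
- Splitting variables among branches is due to Balas (1985), and treating products as new variables follows Sherali and Adams (1990).
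- Recovering a square from a linear number of folding steps appears in Yarotsky (2017).
- One-step representations of nonlinear maps by convex programs appear in Baes et al. (2008) and Amos and Kolter (2017).
- Orponen (1996) simulates directed networks by symmetric ones using geometrically scaled weights.

The new steps are a second-moment variable that eventually exposes every mixture of branches, and a time-invariant convex cost in which later decisions exert exactly no influence on earlier ones along the simulated run.

Section 2 presents the main construction, and Sections 3 and 4 give the applications. Proofs are in Appendix A.

## 2. A Class of Infinite-Horizon Problems

### 2.1. Formulation

Let $S_t$ be a finite Markov chain, observed before the scalar action $u_t$ is chosen. The infinite-horizon version of the problem of Chen et al. (2018) is

$$
\begin{aligned}
J(x_0,S_0)=\inf\quad&\mathbb E\sum_{t=0}^\infty \begin{pmatrix}u_t\\x_t\end{pmatrix}^{\!\top} C_{S_t}\begin{pmatrix}u_t\\x_t\end{pmatrix}\\
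\text{s.t.}\quad&F_{S_t}^\top x_t\le u_t\le G_{S_t}^\top x_t,\qquad x_{t+1}=A_{S_t}x_t+B_{S_t}u_t .
\end{aligned}\tag{1}
$$

The infimum is over non-anticipating policies, and either bound may be absent. Our cost matrices are always positive definite.

We also consider the standard constrained regulator, with a vector input and a polytope $X$:

$$
J(x_0)=\inf\sum_{t=0}^\infty\big(|x_t|^2+|u_t|^2\big)\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t,\quad x_t\in X\ \ (t\ge0).\tag{2}
$$

An infeasible problem has value $+\infty$. A state $x_0$ is *viable* if (2) has a feasible trajectory. It is *steerable* if some feasible trajectory reaches the origin in finite time. When $(A,B)$ is controllable and the origin is interior to $X$, steerability is equivalent to $J(x_0)<\infty$.

We reduce from the halting problem for *queue machines*. Such a machine has a finite set $\mathcal Q$ of control states and a queue of symbols from $\{0,\dots,k-1\}$, with $k\ge2$. A *transition* is a pair $e=(q_e,a_e)$ of a control state and a front symbol. It removes that symbol, moves to a state $q_e'$, and appends a word of fixed length $K\ge2$. Every pair is a transition, so runs are infinite. The machine *halts* if it enters a designated absorbing state $q_H$.

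**Lemma 1.** *There is a queue machine, with a start state other than $q_H$, for which it is undecidable whether it halts on a given nonempty initial word.*

Fix this machine and an integer base $b\ge4k$. Encode a queue $a_1\cdots a_n$ by

$$
\xi=\sum_{j=1}^n a_jb^{1-j},\qquad \theta=b^{1-n}.
$$

Then $\xi=a_1+r$ with $0\le r\le k/b\le1/4$. Let $\omega_e\in[0,k]$ encode, in the same way as $\xi$, the word appended by $e$. Put $\kappa=b^{1-K}$, so that $\kappa b\le1$. With primes denoting next-step values, transition $e$ acts by

$$
\xi'=br+\theta\omega_e,\qquad \theta'=\kappa\theta.\tag{3}
$$

### 2.2. A Simple Case: Reading Without Writing

Suppose the machine appends only zeros, and ignore its control state. A convex constraint cannot force the controller to read a single digit. We therefore let it choose weights $\mu_a\ge0$ summing to one and remainders $0\le r_a\le(k/b)\mu_a$, subject to

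$$
\xi=\sum_a(a\mu_a+r_a),\qquad \xi'=b\sum_a r_a .
$$

Now add a variable $\sigma$, initially equal to $\xi^2$, with the linear update

$$
\sigma'=b^2\Big(\sigma-\sum_a(a^2\mu_a+2ar_a)\Big).
$$

If the controller reads correctly, $\sigma$ remains equal to $\xi^2$.

Let bars denote the values in the correct run, so that $\bar\xi=\bar a+\bar r$. Let $\nu$ be the weight placed on wrong digits, and set $D=\sigma-2\bar\xi\xi+\bar\xi^2$. Expanding gives

$$
D'=b^2\Big(D-\sum_a\big[(a-\bar a)^2\mu_a+2(a-\bar a)(r_a-\bar r\mu_a)\big]\Big)\le b^2\big(D-\nu/2\big).
$$

Initially $D=0$. One misreading makes $D$ negative, after which it diverges. If the state is confined to a bounded set, an infinite trajectory must therefore read every digit correctly. The bound on the state does the work of an integrality constraint.

### 2.3. The General Case

Writing introduces the products $\theta\xi$ and $\theta^2$, which must be tracked as well. Consider vectors

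$$
v=\big((\mu_q)_{q\in\mathcal Q},\ \xi,\ \theta,\ \sigma,\ \eta,\ \zeta\big)\in\mathbb R^d,\qquad d=|\mathcal Q|+5 .
$$

The *encoding* of a configuration is the vector in which $\mu$ is the indicator of the control state and $(\sigma,\eta,\zeta)=(\xi^2,\theta\xi,\theta^2)$.

Let $\Pi$ be the set of pairs $(v,v')\in[-k^2,k^2]^{2d}$ for which there are numbers $\mu_e,r_e,\theta_e,\pi_e,\zeta_e$, indexed by the transitions, such that

$$
\sum_e\mu_e=1,\qquad 0\le r_e\le (k/b)\mu_e,\qquad 0\le\theta_e,\pi_e,\zeta_e\le\mu_e,\tag{4}
$$

$$
\begin{gathered}
\mu_q=\sum_{e:\,q_e=q}\mu_e,\qquad \xi=\sum_e(a_e\mu_e+r_e),\qquad \theta=\sum_e\theta_e,\\
\eta=\sum_e(a_e\theta_e+\pi_e),\qquad \zeta=\sum_e\zeta_e,
\end{gathered}\tag{5}
$$

$$
\begin{gathered}
\mu'_q=\sum_{e:\,q'_e=q}\mu_e,\qquad \xi'=\sum_e(br_e+\omega_e\theta_e),\qquad \theta'=\kappa\theta,\qquad \zeta'=\kappa^2\zeta,\\
\eta'=\kappa\sum_e(b\pi_e+\omega_e\zeta_e),\\
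\sigma'=b^2\Big(\sigma-\sum_e(a_e^2\mu_e+2a_er_e)\Big)+\sum_e(2b\omega_e\pi_e+\omega_e^2\zeta_e).
\end{gathered}\tag{6}
$$

This set is a rational polytope. To put the origin in its interior, we enlarge it. For $\mathcal Q_0\subseteq\mathcal Q$, define

$$
\begin{aligned}
\Lambda(\mathcal Q_0)&=\{(v,v')\in[-k^2,k^2]^{2d}:\ |\mu_q|\le1/2\text{ for all }q\in\mathcal Q_0\},\\
\Pi(\mathcal Q_0)&=\operatorname{conv}\big(\Pi\cup(-\Pi)\cup\Lambda(\mathcal Q_0)\big).
\end{aligned}
$$

**Lemma 2.** *For every sufficiently large integer $b$, depending only on the machine, the following holds. Let $\bar v_0,\bar v_1,\dots$ encode a run.*

*(i) $(\bar v_t,\bar v_{t+1})\in\Pi$ for all $t$.*

*(ii) Suppose the control state of the run always lies in $\mathcal Q_0$. If $v_0=\bar v_0$ and $(v_t,v_{t+1})\in\Pi(\mathcal Q_0)$ for all $t\ge0$, then $v_t$ and $\bar v_t$ have the same coordinates $(\mu_q)$ for all $t$.*

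The proof extends the argument of Section 2.2. A misreading corrupts the control state and the tracked products. These errors change $D$ at order $b$, whereas the misreading lowers $D$ at order $b^2$. For large $b$ the controller can never repair the damage.

**Theorem 1.** *There are a controllable pair $(A,B)$, with entries in $\{0,1\}$ and $A^2=0$, and two rational polytopes $X_1,X_2$, each symmetric about the origin and containing it in its interior, with the following properties.*

*(i) For $X=X_1$, no algorithm decides whether a given rational $x_0$ is viable.*

*(ii) For $X=X_2$, no algorithm decides whether a given rational $x_0$ is steerable, or equivalently whether $J(x_0)<\infty$.*

*Both statements remain true if the input is restricted to a sufficiently large box.*

The system is fixed, and only the initial state varies. The initial states in the proof lie on the boundary of $X$, so the theorem does not obstruct approximating the viable set.

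### 2.4. Consequences for Markov Decision Processes

The construction transfers to (1). With a Markov chain, even the state constraints can be removed.

**Corollary 1.** *Each of the following classes contains a fixed rational instance of (1), with identity cost matrices and a fixed $S_0$, for which it is undecidable whether $J(x_0,S_0)<\infty$ for a given rational $x_0$:*

*(i) the chain is a deterministic cycle;*

*(ii) the only constraint is $u_t\ge0$, and the chain has an absorbing state.*

*The question remains undecidable under the promise that $J$ is either infinite or at most a fixed constant.*

Part (ii) contrasts with the unconstrained jump regulator, which is solved by coupled Riccati equations (Chizeck et al. 1986).

Theorem 1 also limits finite-horizon methods. No computable function of the bit length of $x_0$ bounds the horizon at which a nonviable state first becomes infeasible. Nor does one bound the time needed to steer a steerable state to the origin. Either bound would reduce the corresponding question to a single linear program.

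## 3. Application One: Buy-Only Trading with Transient Price Impact

We now turn to a problem that is always feasible and almost perfectly conditioned.

### 3.1. The Model

A trader buys $u_n\ge0$ shares at dates $n=0,1,\dots$ from a block-shaped order book of unit depth. A purchase moves the price $j$ dates later by $g_j$ per share, for $1\le j\le L$. Such kernels are standard in models of transient impact (Gatheral 2010, Alfonsi et al. 2012). A share bought at date $n$ has a forecast gain $\alpha_n$, and there is no target quantity. With $u_n=0$ for $n<0$, the trader solves

$$
\min_{u\in\ell^2,\ u\ge0}\ \sum_{n\ge0}u_n\Big(\frac{u_n}{2}+\sum_{j=1}^Lg_ju_{n-j}-\alpha_n\Big).\tag{7}
$$

The forecast is seasonal and decays. It is specified by $\alpha_0,\dots,\alpha_{2P-1}$, and $\alpha_{n+P}=\alpha_n/2$ for $n\ge P$.

Suppose $\sum_j|g_j|\le1/16$. Then (7) is strongly convex, so impact costs are positive and there is no price manipulation in the sense of Huberman and Stanzl (2004). The optimal schedule $u^*$ is the unique solution in $\ell^2$ of

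$$
u_n=\Big(\alpha_n-\sum_{j=1}^Lg_j(u_{n-j}+u_{n+j})\Big)^+,\qquad n\ge0,\tag{8}
$$

where $y^+=\max(y,0)$. The right side is a contraction with ratio at most $1/8$, both in $\ell^2$ and in the supremum norm. For a fixed kernel, $u_0^*$ can therefore be computed to $N$ digits in time polynomial in $N$ and the input length.

### 3.2. The Wait/Buy Decision

**Theorem 2.** *For every $\varepsilon\in(0,1/16]$ there are integers $L,P$ and rationals $g_1,\dots,g_L$ with $\sum_j|g_j|\le\varepsilon$ such that no algorithm decides, given rational $\alpha_0,\dots,\alpha_{2P-1}$, whether $u_0^*=0$ in (7).*

*Consequently, there is a fixed rational instance of (1) with one exogenous state, a stable matrix $A$, a positive definite matrix $C$, and the single constraint $u_t\ge0$, for which two questions are undecidable: whether the optimal action at a given rational $x_0$ is zero, and whether $J(x_0)\ge c$ for given rational $x_0$ and $c$.*

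The stationary policy of this instance therefore has no finite polyhedral description with rational or algebraic coefficients, since such a description would decide the first question.

The proof has three steps. A network $z_{t+1}=(Wz_t)^+$ runs the machine. A convex cost has the scaled run of this network as its unique minimizer, and a chain of auxiliary orders carries any halting signal back to date zero. Finally, the forecast switches off most trading dates, and the remaining dates are spaced so that one scalar kernel produces all the required interactions.

The kernel has both signs and is not monotone. The theorem does not apply to the exponential resilience of the single-book model of Chen et al. (2018). It shows that positive definiteness and weak impact alone do not make the wait region decidable.

## 4. Application Two: Termination of Linear-Constraint Loops

A *single-path linear-constraint loop* repeatedly replaces a vector $x$ by any $x'$ satisfying a fixed finite system of linear inequalities in $(x,x')$. It terminates from $x_0$ if no infinite sequence of such steps starts at $x_0$. These loops are a basic abstraction in program verification; see the survey by Ben-Amram et al. (2025).

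Ben-Amram et al. (2012) proved undecidability for integer loops when one irrational coefficient is allowed. For rational coefficients they proved EXPSPACE-hardness with a partially specified input, and left decidability open.

**Corollary 2.** *There is a fixed single-path linear-constraint loop with integer coefficients whose termination from a given integer vector is undecidable. This holds whether the variables range over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$.*

The corollary concerns a given initial state. It does not settle whether termination from *all* initial states is decidable.

## 5. Conclusion and Future Research

The exact solvability of constrained linear-quadratic control does not extend to an infinite horizon. Under polytopic state constraints, feasibility and finiteness of the cost are undecidable. Under a single sign constraint, the optimal action can be easy to approximate while it is undecidable whether that action is zero.

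Three questions remain. First, we have not tried to minimize the dimension, and the smallest dimension at which undecidability occurs is unknown to us. Second, Theorem 1 uses state constraints, so it leaves open the reachability problem of Fijalkow et al. (2019) with convex input constraints alone. Third, it would be useful to know whether the wait/buy decision is decidable for positive, decreasing and convex impact kernels.

## Appendix A: Proofs

**Proof of Lemma 1.** A deterministic queue automaton removes one symbol per step and appends a possibly empty word of bounded length. Such an automaton can simulate a universal Turing machine by circulating the tape contents and an end marker through its queue (see Kozen 1997). Hence one such automaton has an undecidable halting problem.

Add a new padding symbol, and pad all appended words to a common length $K\ge2$. On reading the padding symbol, or when in state $q_H$, let the machine keep its state and append $K$ padding symbols. Every symbol reaches the front after finitely many steps. Deleting the padding therefore recovers the original run up to its halting time. □

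**Proof of Lemma 2.** Fix a date $t$. Let $\bar e=(\bar q,\bar a)$ be the transition of the run at that date. Write $\bar\xi=\bar a+\bar r$ and $\bar\omega=\omega_{\bar e}$.

For (i), take

$$
(\mu_{\bar e},r_{\bar e},\theta_{\bar e},\pi_{\bar e},\zeta_{\bar e})=(1,\bar r,\bar\theta,\bar\theta\bar r,\bar\theta^2),
$$

and set the variables of all other transitions to zero. Then (4)–(6) follow from (3), and all coordinates of an encoding lie in $[0,k^2]$.

For (ii), define

$$
\begin{aligned}
D_t(v)&=\sigma-2\bar\xi\xi+\bar\xi^2,\\
E_t(v)&=\sum_q|\mu_q-\bar\mu_q|+|\theta-\bar\theta|+|\zeta-\bar\theta^2|+|\eta-\bar\theta\xi|.
\end{aligned}
$$

Both vanish at $\bar v_t$. Throughout, the constants in $O(\cdot)$ depend only on the machine, and not on $b$, $t$ or the input word. In particular, $D_t$ and $E_t$ are $O(1)$-Lipschitz.

*Step 1: pairs in $\Pi$.* Let $(v,v')\in\Pi$, with variables as in (4)–(6). Put

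$$
\nu=\sum_{e:\,a_e\ne\bar a}\mu_e,\qquad \varphi=E_t(v)+\nu,\qquad R=\sum_er_e .
$$

A transition other than $\bar e$ has the wrong symbol or the wrong state. Hence

$$
\sum_{e\ne\bar e}\mu_e\le\nu+(1-\mu_{\bar q})\le\varphi.\tag{9}
$$

By (4) and (9), replacing $a_e$ by $\bar a$, or $\omega_e$ by $\bar\omega$, in a sum against $\mu_e$, $\theta_e$, $\pi_e$ or $\zeta_e$ changes that sum by $O(\varphi)$. From (5),

$$
\eta-\bar\theta\xi=\sum_ea_e(\theta_e-\bar\theta\mu_e)+\sum_e\pi_e-\bar\theta R .
$$

The left side is $O(\varphi)$. The first sum on the right equals $\bar a(\theta-\bar\theta)+O(\varphi)$, which is also $O(\varphi)$. Thus $\sum_e\pi_e=\bar\theta R+O(\varphi)$.

Let $\Sigma=\sigma-\sum_e(a_e^2\mu_e+2a_er_e)$. Substituting into (6) gives

$$
\begin{aligned}
\xi'&=bR+\bar\omega\bar\theta+O(\varphi),\\
\eta'&=\kappa\bar\theta\,(bR+\bar\omega\bar\theta)+O(\kappa b\varphi),\\
\sigma'&=b^2\Sigma+2b\bar\omega\bar\theta R+\bar\omega^2\bar\theta^2+O(b\varphi).
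\end{aligned}\tag{10}
$$

Since $\bar\theta'=\kappa\bar\theta$ and $\kappa b\le1$, we get $\eta'-\bar\theta'\xi'=O(\varphi)$. The other terms of $E_{t+1}(v')$ are $O(\varphi)$ by (6) and (9). Therefore

$$
E_{t+1}(v')=O(\varphi).\tag{11}
$$

Next use $\bar\xi'=b\bar r+\bar\omega\bar\theta\in[0,k]$. When (10) is substituted into $D_{t+1}$, the terms containing $\bar\omega\bar\theta$ cancel, leaving

$$
D_{t+1}(v')=b^2\big(\Sigma-2\bar rR+\bar r^2\big)+O(b\varphi).
$$

With $j_e=a_e-\bar a$, equations (4) and (5) give the identity

$$
D_t(v)-\big(\Sigma-2\bar rR+\bar r^2\big)=\sum_e\big[j_e^2\mu_e+2j_e(r_e-\bar r\mu_e)\big].
$$

Both $r_e$ and $\bar r\mu_e$ lie in $[0,\mu_e/4]$, and $j_e$ is an integer. So the right side is at least $\sum_e(j_e^2-|j_e|/2)\mu_e\ge\nu/2$. Hence

$$
D_{t+1}(v')\le b^2\big(D_t(v)-\nu/2\big)+O(b\varphi).\tag{12}
$$

*Step 2: pairs in $\Pi(\mathcal Q_0)$.* Write $(v,v')$ as a convex combination of a point of $\Pi$, with weight $1-\lambda$, and a point of $\operatorname{conv}((-\Pi)\cup\Lambda(\mathcal Q_0))$, with weight $\lambda$.

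Because $\bar q\in\mathcal Q_0$, the coordinate $\mu_{\bar q}$ is at most $1$ at the first point and at most $1/2$ at the second. Thus $\lambda\le2(1-\mu_{\bar q})\le2E_t(v)$. All these points lie in $[-k^2,k^2]^{2d}$, so $(v,v')$ is within $O(E_t(v))$ of the point of $\Pi$.

Apply (11) and (12) to that point and use the Lipschitz bounds. There is a constant $c$, depending only on the machine, such that for some $\nu\ge0$,

$$
\begin{aligned}
E_{t+1}(v')&\le c\,(E_t(v)+\nu),\\
D_{t+1}(v')&\le b^2\big(D_t(v)+cE_t(v)-\nu/2\big)+cb\,(E_t(v)+\nu).
\end{aligned}\tag{13}
$$

*Step 3: amplification.* Choose $b\ge4k$ with $b^2/2-cb-c(c+1)\ge1$. Along the given sequence, abbreviate $E_t=E_t(v_t)$ and put $H_t=-D_t(v_t)-(c+1)E_t$. By (13),

$$
H_{t+1}\ge b^2H_t+b^2E_t+\frac{b^2\nu}{2}-\big(cb+c(c+1)\big)(E_t+\nu)\ge b^2H_t+E_t .
$$

Since $H_0=0$, every $H_t$ is nonnegative. If some $E_t$ were positive, the sequence $H_t$ would tend to infinity. This is impossible because $v_t$ stays in a fixed box. Hence $E_t=0$ for all $t$, which proves (ii). □

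**Proof of Theorem 1.** Fix $b$ as in Lemma 2. Let $x_t=(v_t,v_{t+1})$ and $u_t=v_{t+2}$, so that

$$
A=\begin{pmatrix}0&I\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\I\end{pmatrix}.
$$

This pair is controllable, and $A^2=0$. Define

$$
X_1=\Pi(\mathcal Q)\cap\{|\mu_{q_H}|\le1/2\},\qquad X_2=\Pi(\mathcal Q\setminus\{q_H\}).
$$

Both polytopes are rational and symmetric, and both contain the neighborhood $\Lambda(\mathcal Q)$ of the origin. The input bound $u_t\in[-k^2,k^2]^d$ is implied by the state constraints. Given an input word, compute $x_0=(\bar v_0,\bar v_1)$.

(i) If the machine does not halt, its encoded run stays in $X_1$, so $x_0$ is viable. Suppose it halts. By Lemma 2 with $\mathcal Q_0=\mathcal Q$, any infinite trajectory in $X_1$ from $\bar v_0$ would eventually have $\mu_{q_H}=1$, which $X_1$ forbids. Thus $x_0$ is viable exactly when the machine does not halt.

(ii) Suppose the machine first enters $q_H$ at time $T\ge1$. Then $(\bar v_T,0)\in\Lambda(\mathcal Q\setminus\{q_H\})$. The sequence $\bar v_0,\dots,\bar v_T,0,0,\dots$ is therefore feasible, and $x_0$ is steerable.

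Suppose the machine does not halt. Lemma 2 applies with $\mathcal Q_0=\mathcal Q\setminus\{q_H\}$. On every feasible trajectory, some coordinate of $v_t$ equals one at every date. Hence $x_0$ is not steerable and $J(x_0)=\infty$.

Both assertions now follow from Lemma 1. □

**Proof of Corollary 1.** Write $X_1=\{x:f_j^\top x\le1,\ j=1,\dots,N\}$ with rational $f_j$.

(i) Use the state $(\tau,v,v')$, initially $(1,\bar v_0,0)$, and a cycle of $d+N+1$ stages.

- At stage $i\le d$, impose $-k^2\tau\le u\le k^2\tau$ and set $v'_i=u$.
- At stage $d+j$, impose $f_j^\top(v,v')\le u\le\tau$ and leave the state unchanged.
- At the last stage, impose $u=0$ and move to $(\tau/2,v'/2,0)$.

During cycle $t$ we have $\tau=2^{-t}$. After division by $\tau$, infinite feasible trajectories correspond to infinite sequences from $\bar v_0$ whose consecutive pairs lie in $X_1$. Such a sequence exists exactly when the machine does not halt. On any such trajectory, the states and actions in cycle $t$ are $O(2^{-t})$, so the cost is bounded by a fixed constant.

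(ii) Use the same cycle with only the constraint $u\ge0$, and add a state coordinate $\chi$, initially zero. At stage $i\le d$, set $v'_i=u-k^2\tau$. At stage $d+j$, set

$$
\chi=\tau-f_j^\top(v,v')-u .
$$

After each of these $N$ stages, the chain jumps with probability $1/2$ to an absorbing state. There $\chi$ stays constant, the other coordinates are set to zero, and the action has no effect.

Every finite history without absorption has positive probability. Finite expected cost therefore forces $\chi=0$ at every check, which implies $f_j^\top(v,v')\le\tau$. So the machine does not halt. Conversely, if it does not halt, its encoded run gives a policy with $\chi\equiv0$ and cost bounded by a fixed constant. □

**Proof of Theorem 2.**

*Step 1: a network that runs the machine.* We construct a rational matrix $W$ with zero diagonal such that $z_{t+1}=(Wz_t)^+$ performs one machine step in four iterations. The coordinates form four layers. Each layer reads only the preceding one, cyclically, and nonnegative quantities are copied forward as needed.

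- Layer 0 holds $1,(\mu_q),\xi,\theta$.
- Layer 1 computes $(2\xi-2a+1)^+$ and $(2\xi-2a)^+$ for $a=0,\dots,k$. Their difference indicates whether the front symbol is at least $a$. So the indicator $I_a$ that the front symbol equals $a$ is linear in layer 1.
- Layer 2 computes $\mu_e=(\mu_{q_e}+I_{a_e}-1)^+$.
- Layer 3 computes $\theta_e=(\theta+\mu_e-1)^+=\theta\mu_e$.

The next layer 0 is a nonnegative linear function of layer 3, since $\xi'=b(\xi-\sum_ea_e\mu_e)+\sum_e\omega_e\theta_e$. Start with the initial configuration in layer 0 and zeros elsewhere. The entries of $z_0$ lie in $[0,k]$, and the sequence $z_t$ is bounded. Let $h$ be the coordinate of $\mu_{q_H}$ in layer 0. Then $z_{t,h}>0$ for some $t$ exactly when the machine halts.

*Step 2: a cost minimized by the run.* For small rational $\delta>0$, the equations

$$
\gamma_i+\delta^2\sum_{i'}\gamma_{i'}W_{i'i}^2=1\tag{14}
$$

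have a rational solution with $0<\gamma_i\le1$. By the four-square theorem, write $\gamma_i=\sum_{j=1}^4c_{ij}^2$ with rational $c_{ij}\in[0,1]$.

Introduce nonnegative square-summable variables $p_{t,i}$, $\tilde p_{t,i,j}$, $w_t$ and $\tilde w_t$ for $t\ge0$. Put $y_0=z_0$ and $y_{t+1}=\delta Wp_t$. Let $\Phi=\Phi_0+\Phi_1$, where

$$
\begin{aligned}
\Phi_0&=\sum_{t,i}\Big[\frac{\gamma_i}{2}(p_{t,i}-y_{t,i})^2+\sum_j\Big(\frac{\tilde p_{t,i,j}^2}{2}+c_{ij}\,\tilde p_{t,i,j}\,y_{t,i}\Big)\Big],\\
\Phi_1&=\sum_t\Big[\frac{w_t^2+\tilde w_t^2}{2}-\delta\big(w_t\tilde w_t+\tilde w_tw_{t+1}+w_tp_{t,h}\big)\Big].
\end{aligned}
$$

Write $y^-=(-y)^+$. Suppressing $t$ and $i$, each bracket of $\Phi_0$ equals

$$
\frac\gamma2\big[(p-y)^2-(y^-)^2\big]+\frac12\sum_j(\tilde p_j-c_jy^-)^2+\sum_jc_j\tilde p_jy^+ .
$$

This is nonnegative, and it vanishes exactly when $p=y^+$ and $\tilde p_j=c_jy^-$. Thus $\Phi_0\ge0$, with a unique zero, at which $p_t=\delta^tz_t$.

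Say that two variables have the same *type* if they differ only in $t$. The Hessian of $\Phi$ has the following properties:

- Its diagonal entries equal one, by (14).
- Its other entries are $O(\delta)$, depend only on the two types and the time lag, and vanish for lags greater than one.
- It does not couple distinct variables of the same type, because $W$ has zero diagonal.

For small $\delta$, then, $\Phi$ is strongly convex and has a unique minimizer. Its linear terms involve only $t=0$, with coefficients of absolute value at most $k$.

We claim that the minimizer has $w_0=0$ exactly when the machine does not halt. Suppose it does not halt. The zero of $\Phi_0$, together with $w=\tilde w=0$, satisfies the first-order conditions for $\Phi$, because $p_{t,h}=0$ for all $t$. By convexity it is the minimizer, and $\min\Phi=0$.

Conversely, the minimizer always satisfies, with $\tilde w_{-1}=0$,

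$$
w_t=\delta(\tilde w_t+\tilde w_{t-1}+p_{t,h}),\qquad \tilde w_t=\delta(w_t+w_{t+1}).
$$

All terms are nonnegative. If $w_0=0$, induction gives $w_t=\tilde w_t=p_{t,h}=0$ for all $t$. Then $\min\Phi$ equals the value of $\Phi_0$ at the minimizer. Since $\min\Phi\le0$, this value is zero, so $p_t=\delta^tz_t$. Hence $z_{t,h}=0$ for all $t$, and the machine does not halt. This proves the claim. By uniqueness of the minimizer, $\min\Phi<0$ when the machine halts.

*Step 3: a scalar kernel.* Number the types $1,\dots,M$, with $w$ first. Let $o_i=2^{i-1}-1$ and $P=2^{M+1}$. Assign the variable of type $i$ at time $t$ to the date $tP+o_i$, and call these dates *active*. In particular, $w_0$ is assigned to date zero.

For $i\ne i'$, the differences $o_i-o_{i'}$ are distinct, nonzero, and smaller than $P/2$ in absolute value. So the number $sP+o_i-o_{i'}$ determines $(s,i,i')$ and is not a multiple of $P$. For a positive integer $j$ of this form, let $g_j$ be the Hessian entry between type $i$ at time $t+s$ and type $i'$ at time $t$. Set all other $g_j$ to zero. The kernel vanishes beyond $L=2P-1$. Choose $\delta$ small enough that $\sum_j|g_j|\le\varepsilon$.

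At active dates, let $-\alpha_n$ be the corresponding linear coefficient of $\Phi$. At inactive dates, let $\alpha_n=-k\rho_n$, where $\rho_n=2^{-\lfloor n/P\rfloor}$. This forecast has the required form and is computable from the input word. On schedules supported on active dates, the objective of (7) equals $\Phi-\frac12\sum_i\gamma_iz_{0,i}^2$.

It remains to show that $u^*$ vanishes at inactive dates. We have $\rho_{n\pm j}\le4\rho_n$ for $j\le L$. If $0\le u_n\le2k\rho_n$ for all $n$, the sum in (8) therefore has absolute value at most

$$
\tfrac18\cdot4\cdot2k\rho_n=k\rho_n .
$$

Since $\alpha_n\le k\rho_n$, the contraction (8) maps this closed set into itself, so the set contains $u^*$. At an inactive date, (8) then gives $u_n^*=0$. Hence $u^*$ is the minimizer of $\Phi$, and $u_0^*=0$ exactly when the machine does not halt.

*Step 4: the form (1).* Take the state

$$
x_n=(\alpha_n,\dots,\alpha_{n+2P-1},\,u_{n-1},\dots,u_{n-L}).
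$$

It follows fixed linear dynamics. The eigenvalues of $A$ are zero and the $P$th roots of $1/2$, so $A$ is stable. To the $n$th term of (7), add

$$
\sum_{j=0}^{2P-1}\alpha_{n+j}^2+\sum_{j=1}^L\Big(\frac{|g_j|}2+\frac1{8L}\Big)\big(u_{n-j}^2-u_n^2\big).
$$

The resulting stage cost is at least

$$
\frac5{16}u_n^2-\alpha_nu_n+\sum_{j=0}^{2P-1}\alpha_{n+j}^2+\frac1{8L}\sum_{j=1}^Lu_{n-j}^2 ,
$$

which is positive definite. Finite cost therefore implies $u\in\ell^2$. For such $u$, the second added sum telescopes to zero over all dates. The first adds up to a computable rational number that does not depend on $u$.

So this instance of (1) has the optimal schedule $u^*$, and $J(x_0)$ equals $\min\Phi$ plus a computable rational number. Step 2 and Lemma 1 give both undecidability statements. □

**Proof of Corollary 2.** Let $f_1,\dots,f_N$ describe $X_1$ as above, and put $\beta=b^{2(K-1)}$. Consider the loop on $(\tau,v)$ defined by

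$$
\tau'=\beta\tau,\qquad f_j^\top(\beta v,v')\le\tau'\quad(j=1,\dots,N).
$$

Clearing denominators makes its coefficients integers. For $\tau>0$, the inequalities say that $(v/\tau,v'/\tau')\in X_1$.

For an input word of length $n$, start the loop at the integer vector $b^{2n}(1,\bar v_0)$. If the machine halts, the proof of Theorem 1(i) shows that there is no infinite real sequence, and hence no rational or integer one.

If the machine does not halt, its queue at time $t$ has length $n_t=n+t(K-1)$. The vectors $b^{2n_t}(1,\bar v_t)$ are integral and form an infinite sequence of the loop. Over each of $\mathbb Z$, $\mathbb Q$ and $\mathbb R$, the loop thus terminates exactly when the machine halts. □
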